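\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\P}[1]{{\mathbb{P}}\left[{#1}\right]}
\newcommand{\E}[1]{{\mathbb{E}}\left[{#1}\right]}
\newcommand{\ind}[1]{{\bf 1}_{#1}}
\newcommand{\eps}{\epsilon}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\title{Bundling Customers Who Can Hide: How Much Trust Is Worth When Group Sizes Are Private}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  A digital good is sold to customers with i.i.d.\ valuations, who shop
  in groups whose members trust each other. Mossel and Tamuz showed
  that a seller who knows the groups can beat Myerson's profit, and can
  extract almost the entire surplus of a large group.

  We show that when a group can conceal some of its members, the first
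  conclusion survives and the second does not. Assume that valuations
  have a density bounded above and below on $[0,M]$, and a unique,
  nondegenerate monopoly price. If the size of the group may be
  anything from $2$ to $N$, then the largest gain per customer over
  Myerson's profit that any mechanism can guarantee is
  $(C+o(1))/\log^2N$, for an explicit $C>0$. A schedule of quantity
  discounts attains it. We also find the exact limiting guarantee for
  large groups whose size is known up to a given factor.
\end{abstract}

\section{Introduction}

\subsection{Bundling customers}
Family plans, group tickets and site licenses all sell several copies
of one product to several people in a single transaction. Mossel and
Tamuz~\cite{MT} explain why this can pay. Call a group of customers
{\em rational} if its members know each other's valuations and manage
to share the cost of any purchase that can benefit them all. Such a
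group acts as one buyer, and so Myerson's theorem~\cite{Myerson}, by
which the seller cannot improve on a posted price for each customer,
does not apply to it. Indeed, under smoothness conditions a rational
pair yields strictly more than two individuals, and a rational group
of $n$ gives up all but an $O(\sqrt{\log n/n})$ fraction of its
expected valuation~\cite{MT}.

Both facts have counterparts for a single customer who buys several
products (cf.~\cite{MMW,Armstrong,BB}). There is, however, a
difference between the two settings. A seller who bundles products
knows how many products there are. A seller who bundles customers
usually learns the size of a circle of friends from the friends
themselves.

\subsection{Hiding customers}
Suppose that valuations are uniform between $0$ and $100$ dollars, so
that the best individual price, $50$ dollars, brings in $25$ dollars
per customer. A club of $1000$ will very likely accept an offer of
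$1000$ copies for $48{,}000$ dollars. The seller would like to charge a
club of $2000$ twice as much, leaving it a surplus of about $4000$. But
the larger club can send its $1000$ keenest members, who together
value the product at about $75{,}000$, to take the smaller offer. It
keeps about $27{,}000$, and the seller collects $24$ dollars per member,
which is less than without bundling. Checking identities does not help,
since nobody who receives a copy is an impostor.

The seller could respond with other prices, with lotteries, or by
questioning the members about their valuations. We ask how much of the
gain from bundling customers can be saved by any such means.

The closest earlier work that we know of is by Bakos, Brynjolfsson and
Lichtman~\cite{BBL}. They study teams that share one copy, bought at a
single price, and observe that aggregating valuations helps the seller
while diversity in team sizes hurts. Chen and Zhang~\cite{CZ} study
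group discounts as a response to demand uncertainty, and
Alger~\cite{Alger} studies multiple and joint purchases. Devanur,
Haghpanah and Psomas~\cite{DHP} find optimal mechanisms for a buyer who
wants a private number of units, all of the same value. In our problem
each unit has its own value, so that the dimension of the buyer's type
is itself private.

If each group were a continuum, with no randomness in its valuations,
then we would be in the one-dimensional setting of nonlinear pricing
(cf.~\cite{MR,Wilson}). In such a setting Bergemann, Heumann and
Morris~\cite{BHM} show, for constant elasticities, that Pareto
distributions are the worst case for the seller's share of the surplus,
and that constant mark-ups or linear prices are robustly optimal. A
power law plays a similar role below. Our bounds hold for finite groups
and against all multidimensional mechanisms, and they identify the
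margin by which linear prices can be beaten.

\subsection{Results}
We consider i.i.d.\ valuations with a density that is bounded above and
below on $[0,M]$, and a unique, nondegenerate monopoly price. Our main
result is that if the size of the group is only known to lie between
$2$ and $N$, then the best expected profit per customer that can be
guaranteed at every size exceeds Myerson's by
$(4\pi^2A+o(1))/\log^2N$. Here $A$ is an explicit constant, which equals
$1/16$ for the uniform distribution on $[0,1]$. For a suitable
distribution of sizes the upper bound holds even if the seller knows
that distribution.

With no bound at all on the size, one price list still strictly beats
Myerson for every size $n\geq2$ simultaneously. Its gain can be made at
least $a/\log^2n$ for all large $n$ if $a<A$, and no mechanism achieves
this if $a>A$.

We next consider large groups whose size is known up to a factor $K$,
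and give a formula for the limiting optimal guarantee. It falls from
the full surplus to Myerson's profit as $K$ grows from $1$ to infinity.
For uniform valuations, half of the gain from bundling is already gone
at $K\approx2.23$.

All our upper bounds follow from one inequality, which describes what a
group gains by leaving its least interested member at home. It holds
for every valuation distribution with a finite mean. At this level of
generality it shows that when group sizes follow Zipf's law up to $N$,
no mechanism beats Myerson by more than $O(1/\log N)$ per customer.

\section{Model}
A group consists of $n$ customers, each of whom has use for one copy of
a good that costs nothing to produce. Their valuations
$\bar V=(V_1,\ldots,V_n)$ are independent draws from a distribution $F$
on $[0,\infty)$ with finite mean $\mu$. Let $R(p)=p\,\P{V_1\geq p}$.
Myerson's profit per customer is $r=\sup_pR(p)\leq\mu$.

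The group is rational, in the sense that it maximizes the expected sum
of its members' utilities. For the offers considered in~\cite{MT} this
is equivalent to the definition given there. The seller knows $F$, and
knows that $n$ belongs to an interval $I$ of positive integers.

\subsection{Sales strategies}
\subsubsection{General mechanisms}
A {\em mechanism} for $I$ specifies measurably, for each $n\in I$ and
each vector $\bar v$ of $n$ valuations, the probabilities
$x^n(\bar v)\in[0,1]^n$ with which the members receive copies, and a
total expected payment $P^n(\bar v)\geq0$. We require that
\begin{align}
  x^n(\bar v)\cdot\bar v-P^n(\bar v)&\geq0,\label{eq:ir}\\
  x^n(\bar v)\cdot\bar v-P^n(\bar v)&\geq
  x^k(\bar v')\cdot\bar v_S-P^k(\bar v')\label{eq:ic}
\end{align}
for every set $S$ of $k$ members with $k\in I$, and every vector
$\bar v'$ of $k$ valuations. Here $\bar v_S$ lists the true valuations
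of the members of $S$. Thus the group gains nothing by walking away, or
by sending only the members of $S$ with instructions to behave as if
their valuations were $\bar v'$. The group's best response to any
selling procedure that leaves these options open satisfies
\eqref{eq:ir} and~\eqref{eq:ic}.

We denote the seller's expected profit per customer and the group's
expected utility per customer by
\begin{align*}
  u_n=\frac1n\E{P^n(\bar V)},\qquad
  c_n=\frac1n\E{x^n(\bar V)\cdot\bar V-P^n(\bar V)}.
\end{align*}
Both are nonnegative, and $u_n+c_n\leq\mu$. The seller's best guarantee
is
\begin{align*}
  \OPT(m,N)=\sup\ \min_{m\leq n\leq N}u_n,
\end{align*}
where the supremum is over mechanisms for $\{m,\ldots,N\}$. If instead
the size is drawn from a distribution $\nu$, then the profit per
customer is $u(\nu)=\sum_nn\nu_nu_n/\sum_nn\nu_n$.

\subsubsection{Menus and discount schedules}
A {\em menu} is a list of options, each consisting of a price and a
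possibly random number of copies. The group takes at most one option,
and hands the copies to the members who value them most. This defines a
mechanism, since the right hand side of~\eqref{eq:ic} is the utility of
a choice that is available to the group.

A {\em discount schedule} is a menu given by marginal prices
$t_1\geq t_2\geq\cdots>0$, in which $k$ copies cost
$T(k)=t_1+\cdots+t_k$. It requires no knowledge of who is buying. Since
$T$ is subadditive, a group also gains nothing by splitting its order.

\subsubsection{Auctions that see every customer}
\label{sec:market}
One may hope that a seller who has a list of all the customers, and
lacks only their partition into groups, can do better. To examine this,
let a {\em market} consist of a Poisson number of independent groups,
with mean $\Lambda$, whose sizes have distribution $\nu$. Each group
submits one or more lists of valuations, which together must account
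for each of its members exactly once. An {\em anonymous auction}
determines the allocation and payment of each list, possibly at random,
from that list and the multiset of all the other lists. The payment
lies between zero and the sum of the valuations on the list. Submitting
a single truthful list must be a Bayes--Nash equilibrium among the
groups, with nonnegative interim utilities. The profit per customer is
the expected profit divided by the expected number of customers.

\section{Results}
\subsection{Conditions on the valuations}
We use two conditions. The first is that of~\cite{MT}.
\begin{enumerate}
\item $F$ is supported on $[0,M]$, where it has a density $f$ with
  $\delta<f<1/\delta$ for some $\delta>0$.
\item $R$ has a unique maximizer $p_*$, and there is a $\kappa>0$ such
  that $R(p)=r-(\kappa/2+o(1))(p-p_*)^2$ as $p\to p_*$.
\end{enumerate}
We do not assume that $F$ is regular. When both conditions hold we set
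\begin{align*}
  q_*=1-F(p_*),\qquad A=\frac{q_*^2}{2\kappa}.
\end{align*}

For $0<q<1$ let $\xi(q)=\sup\{p:\P{V_1\geq p}\geq q\}$ be the price at
which a fraction $q$ of the customers buy, so that $q\xi(q)\leq r$. Let
$W(q)=\int_0^q\xi(z)\,dz$ be the value created by serving them. Under
condition~1, $\xi$ is strictly decreasing and $(1/\delta)$-Lipschitz on
$[0,1]$, with $\xi(1)=0$. In this case let $\rho$ be the least concave
function on $[0,\mu]$ such that
\begin{align*}
  \rho(W(q))\geq q\xi(q)\qquad\text{for all }q\in[0,1].
\end{align*}
Thus $\rho(w)$ is the largest profit from a random individual price that
creates value $w$. It is continuous, vanishes at $0$ and $\mu$, and has
maximum $r$. The function $w-\rho(w)$ is convex, nonnegative and zero at
zero, and hence nondecreasing.

\subsection{Theorem statements}
Logarithms are natural, and the constants implicit in asymptotic
notation may depend on $F$. The first two theorems exclude groups of
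size one, since $u_1\leq r$ for every mechanism.

\begin{theorem}
  \label{thm:main}
  Assume conditions 1 and 2. Then, as $N\to\infty$,
  \begin{align}
    \label{eq:main}
    \OPT(2,N)=r+\frac{4\pi^2A+o(1)}{\log^2N}.
  \end{align}
  A guarantee of this form is attained by a discount schedule.
  Moreover, there are distributions $\nu^N$ on $\{2,\ldots,N\}$ such
  that $u(\nu^N)\leq r+(4\pi^2A+o(1))/\log^2N$, uniformly over all
  mechanisms for $\{2,\ldots,N\}$.
\end{theorem}
For valuations uniform on $[0,1]$ the guarantee is
$\frac14+(\frac{\pi^2}{4}+o(1))/\log^2N$.

The next theorem concerns one mechanism that serves all sizes.
\begin{theorem}
  \label{thm:all}
  Assume conditions 1 and 2, and let $I=\{2,3,\ldots\}$. If $a<A$, then
  there is a discount schedule for which $u_n>r$ for every $n\geq2$,
  and
  \begin{align}
    \label{eq:all}
    u_n\geq r+\frac{a}{\log^2n}\qquad\text{for all sufficiently large }n.
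  \end{align}
  If $a>A$, then no mechanism satisfies~\eqref{eq:all}.
\end{theorem}
The schedule charges $p_*+q_*/(\kappa(L+\log k))$ for the $k$th copy,
where $L$ is a large constant, and adds a small fee per order.

\begin{theorem}
  \label{thm:factor}
  Assume condition 1, and fix $K>1$. Then $\OPT(m,\lfloor Km\rfloor)$
  converges, as $m\to\infty$, to the unique $\gamma\in(r,\mu)$ such that
  \begin{align}
    \label{eq:factor}
    \int_\gamma^\mu\frac{dw}{\gamma-\rho(w)}=\log K.
  \end{align}
  This limit is strictly decreasing in $K$. It tends to $\mu$ as
  $K\to1$, and to $r$ as $K\to\infty$.
\end{theorem}
In particular, any fixed relative uncertainty about the size rules out
extracting the full surplus. For valuations uniform on $[0,1]$ we have
$r=1/4$ and $\mu=1/2$, and the integral is
$\int_0^{\sqrt{1-2\gamma}}p\,dp/(\gamma-p+p^2)$. The midpoint
$\gamma=3/8$ corresponds to
$\log K=\sqrt2\arctan\sqrt2-\frac12\log3$, or $K\approx2.23$.

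The following bound needs neither condition.
\begin{theorem}
  \label{thm:zipf}
  For every $F$ with finite mean, every mechanism for
  $\{1,\ldots,N\}$ satisfies
  \begin{align*}
    \sum_{n=1}^N\frac{u_n-r}{n+1}\leq\mu+r.
  \end{align*}
  Hence if $\nu_n$ is proportional to $1/(n(n+1))$ on $\{1,\ldots,N\}$,
  then $u(\nu)\leq r+2\mu/\log(1+N/2)$.
\end{theorem}

Finally, the upper bound of Theorem~\ref{thm:main} persists in the
markets of Section~\ref{sec:market}.
\begin{proposition}
  \label{prop:market}
  Assume conditions 1 and 2. For each $N$ there are a distribution $\nu$
  on $\{1,\ldots,N\}$ and a number $\Lambda_N$ such that, whenever
  $\Lambda\geq\Lambda_N$, every anonymous auction earns at most
  $r+(4\pi^2A+o(1))/\log^2N$ per customer. The $o(1)$ term tends to zero
  as $N\to\infty$, uniformly in $\Lambda$ and in the auction.
\end{proposition}

\section{Proofs}
We begin with the inequality behind all the upper bounds. It says that
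a profit above Myerson's at one size must be paid for by a higher
utility per customer at the next size.

\begin{lemma}
  \label{lem:hide}
  Consider a mechanism for $I$, and let $n,n+1\in I$. Then
  \begin{align}
    \label{eq:hide1}
    (n+1)(c_{n+1}-c_n)\geq u_n-r-\frac rn.
  \end{align}
  Under condition 1 we also have, with $D=1/\delta$,
  \begin{align}
    \label{eq:hide2}
    (n+1)(c_{n+1}-c_n)\geq u_n-\rho(u_n+c_n)-\frac Dn.
  \end{align}
\end{lemma}
\begin{proof}
  Write $V_i=\xi(U_i)$, with the $U_i$ independent and uniform on
  $(0,1)$. Adding the two constraints~\eqref{eq:ic} between vectors of
  length $n$ that differ only in coordinate $i$ shows that $x_i^n$ is
  nondecreasing in $v_i$. Therefore
  \begin{align*}
    X(s)=\frac1n\sum_{i=1}^n\E{x_i^n(\bar V)\mid U_i=s}
  \end{align*}
  is nonincreasing, with values in $[0,1]$. So there is a random
  variable $Q\in[0,1]$ with $X(s)=\P{Q>s}$ for almost every $s$, and
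  \begin{align}
    \label{eq:welfare}
    u_n+c_n=\int_0^1X(s)\xi(s)\,ds=\E{W(Q)}.
  \end{align}

  Now take a group of size $n+1$, and let $B=\max_iU_i$, which has
  density $(n+1)b^n$ on $[0,1]$. Remove the member who attains the
  maximum, and write the other $U_i$, in their original order, as
  $BU_1',\ldots,BU_n'$. The $U_i'$ are independent, uniform, and
  independent of $B$. Let these $n$ members report
  $\bar V'=(\xi(U_1'),\ldots,\xi(U_n'))$. This report is distributed
  exactly like that of an honest group of size $n$, while the true
  valuations are $\xi(BU_i')$. By~\eqref{eq:ic},
  \begin{align}
    \label{eq:deviate}
    (n+1)c_{n+1}\geq\E{\sum_{i=1}^nx_i^n(\bar V')\xi(BU_i')}-nu_n
    =n\,\E{\int_0^Q\xi(Bs)\,ds}-nu_n,
  \end{align}
  where $Q$ is taken independent of $B$. For fixed $q>0$,
  \begin{align*}
    n\,\E{\int_0^q\xi(Bs)\,ds}
    &=n(n+1)\int_0^1b^{n-1}\int_0^{qb}\xi(z)\,dz\,db\\
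    &=(n+1)\int_0^q\xi(z)\left(1-(z/q)^n\right)dz\\
    &=(n+1)W(q)-\E{q\xi(Bq)}.
  \end{align*}
  This also holds at $q=0$ if we read $q\xi(Bq)$ as zero there.
  Substituting in~\eqref{eq:deviate} and using~\eqref{eq:welfare},
  \begin{align*}
    (n+1)(c_{n+1}-c_n)\geq u_n-\E{Q\xi(BQ)}.
  \end{align*}
  Since $Q\xi(BQ)\leq r/B$ and $\E{1/B}=1+1/n$, we
  obtain~\eqref{eq:hide1}. Under condition~1, the Lipschitz bound on
  $\xi$ and Jensen's inequality give
  \begin{align*}
    \E{Q\xi(BQ)}\leq\E{Q\xi(Q)}+\frac{\E{1-B}}{\delta}
    \leq\rho\left(\E{W(Q)}\right)+\frac1{\delta(n+2)},
  \end{align*}
  which yields~\eqref{eq:hide2}.
\end{proof}

The next lemma adds up these inequalities with weights that make the
customers' utilities cancel.

\begin{lemma}
  \label{lem:weights}
  Assume conditions 1 and 2. Fix a smooth function $\psi$ with compact
  support in $(0,1)$, and let $L=\log N$ and $s_n=(\log n)/L$. For large
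  $N$ there are positive weights
  \begin{align*}
    \lambda_n=(1+o(1))\frac{\psi(s_n)^2+L^{-3/2}}{n+1},\qquad2\leq n<N,
  \end{align*}
  such that every mechanism for $\{2,\ldots,N\}$ satisfies
  \begin{align}
    \label{eq:weights}
    \sum_{n=2}^{N-1}\lambda_n(u_n-r)\leq
    \frac1L\left(4A\int_0^1\psi'(s)^2\,ds+o(1)\right).
  \end{align}
  The $o(1)$ terms are uniform in $n$ and in the mechanism.
\end{lemma}
\begin{proof}
  Let $w_*=W(q_*)$. By the definition of $\rho$,
  \begin{align*}
    \Psi(\theta)&:=\max_w\left\{\rho(w)-r+\theta(w-w_*)\right\}\\
    &=\max_{p\in[0,M]}\left\{R(p)-r+\theta\left(W(1-F(p))-w_*\right)\right\}.
  \end{align*}
  The function $W(1-F(p))=R(p)+\int_p^M(1-F(z))\,dz$ has derivative
  $-q_*$ at $p_*$. So, as $z=p-p_*\to0$, the last expression in braces is
  $-(\kappa/2+o(1))z^2-\theta(q_*+o(1))z$. Its maximizers tend to $p_*$
  as $\theta\to0$, because $p_*$ is the only maximizer of $R$.
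  Completing the square,
  \begin{align}
    \label{eq:psi}
    \Psi(\theta)\leq(A+o(1))\theta^2\qquad\text{as }\theta\to0.
  \end{align}

  Put $g_n=u_n-r$ and $y_n=c_n+r-w_*$. Then $|y_n|\leq\mu$ and
  $u_n+c_n-w_*=g_n+y_n$. By~\eqref{eq:hide2}, for every $\theta$,
  \begin{align}
    \label{eq:linear}
    (1+\theta)g_n\leq(n+1)(y_{n+1}-y_n)-\theta y_n+\Psi(\theta)+\frac Dn.
  \end{align}
  Define
  \begin{align*}
    b_n=\psi(s_n)^2+L^{-3/2},\qquad
    \theta_n=(n+1)\frac{b_{n-1}-b_n}{b_n},\qquad
    \lambda_n=\frac{(1+\theta_n)b_n}{n+1}.
  \end{align*}
  Take $\theta=\theta_n$ in~\eqref{eq:linear} and multiply by
  $b_n/(n+1)$, to get
  \begin{align}
    \label{eq:telescope}
    \lambda_ng_n\leq\left(b_ny_{n+1}-b_{n-1}y_n\right)
    +\frac{b_n\Psi(\theta_n)}{n+1}+\frac{Db_n}{n(n+1)}.
  \end{align}

  Let $\psi$ be supported in $[\alpha,1-\alpha]$, with $\alpha>0$. For
  $n<N^\alpha$ we have $b_n=L^{-3/2}$ and $\theta_n=0$. For the other
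  $n$, Taylor's theorem gives
  \begin{align*}
    b_n\theta_n=-\frac{2\psi(s_n)\psi'(s_n)}{L}+O(N^{-\alpha}).
  \end{align*}
  Now $b_n$ is at least each of $2|\psi(s_n)|L^{-3/4}$, $\psi(s_n)^2$ and
  $L^{-3/2}$. Hence, uniformly in $n$,
  \begin{align*}
    \theta_n=O(L^{-1/4}),\qquad
    b_n\theta_n^2\leq\frac{4\psi'(s_n)^2}{L^2}+O(N^{-\alpha}L^{3/2}).
  \end{align*}
  In particular the $\lambda_n$ have the stated form.

  Sum~\eqref{eq:telescope} over $2\leq n<N$. The first terms telescope
  to $b_{N-1}y_N-b_1y_2=O(L^{-3/2})$, and the last terms add up to
  $O(L^{-3/2}+N^{-\alpha})$. For the middle terms we use~\eqref{eq:psi},
  the bound on $b_n\theta_n^2$, and the Riemann sum
  \begin{align}
    \label{eq:riemann}
    \sum_{n=2}^{N-1}\frac{\chi(s_n)}{n+1}
    =L\left(\int_0^1\chi(s)\,ds+o(1)\right),
  \end{align}
  valid for continuous $\chi$ with compact support in $(0,1)$. Taking
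  $\chi=(\psi')^2$ gives~\eqref{eq:weights}.
\end{proof}

The last lemma evaluates discount schedules whose marginal price
declines slowly on a logarithmic scale. A small fee per order takes
care of the small groups.

\begin{lemma}
  \label{lem:schedule}
  Assume conditions 1 and 2. Let $J$ be $[0,1]$ or $[0,\infty)$, and let
  $\eta$ be a $C^2$ function on $J$ such that $\eta'<0$ and $\eta$,
  $\eta'$ and $\eta''/\eta'$ are bounded. Let
  \begin{align*}
    t_k=p_*+\frac1L\,\eta\left(\frac{\log k}{L}\right)+L^{-3/2}\ind{k=1}
  \end{align*}
  when $(\log k)/L\in J$, and $t_k=t_{k-1}$ otherwise. For every
  $\eps\in(0,1)$ and all sufficiently large $L$ this is a discount
  schedule, and for all $n\geq2$ with $s=(\log n)/L\in J$,
  \begin{align}
    \label{eq:schedule}
    L^2(u_n-r)\geq(1-\eps)q_*|\eta'(s)|-(1+\eps)\frac\kappa2\eta(s)^2.
  \end{align}
\end{lemma}
\begin{proof}
  The $t_k$ are nonincreasing and $\Delta=\sup_k|t_k-p_*|=O(1/L)$, so
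  for large $L$ they form a discount schedule with values in $(0,M)$.
  Let $a(k)=T(k)/k$ be the average price, and $\beta=L^{-3/2}$ the fee.
  We disregard ties, which have probability zero.

  Condition on $V_1,\ldots,V_{n-1}$, and let $S_j$ be the sum of the $j$
  largest of them. Let $k_0\in\{0,\ldots,n-1\}$ maximize $S_k-T(k)$, and
  let $k_1\in\{1,\ldots,n\}$ maximize $S_{k-1}-T(k)$. Customer $n$
  receives a copy exactly when $V_n$ exceeds
  \begin{align*}
    \tau=\left(S_{k_0}-T(k_0)\right)-\left(S_{k_1-1}-T(k_1)\right),
  \end{align*}
  and in that case the group buys $k_1$ copies. Trying $k_1-1$ in the
  first maximization and $k_0+1$ in the second shows that
  \begin{align}
    \label{eq:tau}
    t_{k_1}\leq\tau\leq t_{k_0+1}.
  \end{align}
  Attribute the payment in equal parts to those who receive copies. By
  symmetry $u_n=\E{a(k_1)(1-F(\tau))}$. Thus $u_n-r=\E{Y}$, where
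  \begin{align*}
    Y=\left(R(\tau)-r\right)+\left(a(k_1)-\tau\right)(1-F(\tau)).
  \end{align*}
  Let $Z_+$ be the number of $i<n$ with $V_i>p_*+\Delta$, and $Z_-$ the
  number with $V_i\geq p_*-\Delta$. All marginal prices are within
  $\Delta$ of $p_*$, and so both $k_0$ and $k_1-1$ lie in $[Z_+,Z_-]$. We
  treat large and small groups separately.

  \begin{enumerate}
  \item {\em Large groups.} Here $o(1)$ denotes a quantity that tends to
    zero as $\min(n,L)\to\infty$. Let $h=\eta(s)/L$ and
    $d=|\eta'(s)|/L^2$. Both are $o(1)$, and $t_n=p_*+h$. For real
    $z\in[1,n]$ let $t(z)=p_*+\eta((\log z)/L)/L$. As $\log|\eta'|$ is
    Lipschitz, there is an $\alpha=O(1/L)$, which we may take to be at
    most $1/2$, such that
    \begin{align}
      \label{eq:slope}
      d\,(z/n)^\alpha\leq-zt'(z)\leq d\,(n/z)^\alpha.
    \end{align}

    Let $G$ be the event that $Z_+$ and $Z_-$ are within $n^{2/3}$ of
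    their means. By Hoeffding's inequality it fails with probability at
    most $4\exp(-2n^{1/3})$. On $G$, both $k_0$ and $k_1$ equal
    $(q_*+o(1))n$. Then \eqref{eq:tau} and~\eqref{eq:slope} give
    $\tau-t_{k_1}=o(d)$ and $\tau=p_*+h+O(d)$, and also
    \begin{align*}
      a(k_1)-t_{k_1}\geq\frac\beta n+
      \frac d{k_1}\sum_{j=1}^{k_1}\left(\frac jn\right)^\alpha\log\frac{k_1}j
      =\frac\beta n+(1-o(1))d,
    \end{align*}
    since $\int_0^1\log(1/z)\,dz=1$. By condition~2,
    $R(\tau)-r\geq-(\kappa/2+o(1))h^2-o(d)$. So on $G$
    \begin{align}
      \label{eq:good}
      Y\geq(q_*-o(1))\left(d+\frac\beta n\right)
      -\left(\frac\kappa2+o(1)\right)h^2.
    \end{align}

    Outside $G$, both $a(k_1)$ and $\tau$ still lie in $[t_n,t_1]$. By
    \eqref{eq:slope} this interval has length at most
    $\beta+2d\sqrt n$. Since $R$ is Lipschitz,
    \begin{align*}
      Y\geq R(t_n)-r-O(\beta+d\sqrt n)
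      \geq-\left(\frac\kappa2+o(1)\right)h^2-O(n)\left(d+\frac\beta n\right).
    \end{align*}
    As $n(1-\P{G})=o(1)$, the bound~\eqref{eq:good} also holds for
    $\E{Y}$. Hence there are $n_0$ and $L_0$ such
    that~\eqref{eq:schedule} holds whenever $n\geq n_0$ and $L\geq L_0$.

  \item {\em Small groups.} Fix $2\leq n<n_0$ and let $L\to\infty$. We
    always have $R(\tau)-r=O(L^{-2})$. The event $Z_+\neq Z_-$ has
    probability $O(1/L)$, and on it $|a(k_1)-\tau|\leq2\Delta=O(1/L)$. If
    $Z_+=Z_-$ then $k_1=k_0+1$, and so $\tau=t_{k_1}\leq a(k_1)$. If
    $Z_+=Z_-\geq1$, which has probability at least $q_*-o(1)$, then
    moreover $k_1\geq2$ and $a(k_1)-\tau\geq\beta/n$. Therefore
    \begin{align*}
      u_n-r\geq(q_*^2-o(1))\frac{L^{-3/2}}n-O(L^{-2}).
    \end{align*}
    The left hand side of~\eqref{eq:schedule} thus tends to infinity,
    while the right hand side is bounded. There are finitely many such
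    $n$, so it suffices to increase $L_0$.\qedhere
  \end{enumerate}
\end{proof}

The two preceding lemmas fit together through the classical
correspondence between Riccati equations and integral inequalities. The
constants in Theorems~\ref{thm:main} and~\ref{thm:all} come from the
sharp inequalities of Wirtinger and of Hardy, respectively
(cf.~\cite{HLP}).

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Let $L=\log N$. For the lower bound fix $0<\omega<\pi$, and apply
  Lemma~\ref{lem:schedule} on $[0,1]$ with
  \begin{align*}
    \eta(s)=-\frac{2q_*\omega}{\kappa}\tan\left(\omega\left(s-\tfrac12\right)\right).
  \end{align*}
  This function meets the hypotheses of the lemma, and
  $q_*|\eta'|-\frac\kappa2\eta^2=4A\omega^2$ identically. So for large
  $N$ we have $L^2(u_n-r)\geq4A\omega^2-C_\omega\eps$ for all
  $2\leq n\leq N$, where $C_\omega$ depends only on $\omega$ and $F$.
  Letting $\eps\to0$ and then $\omega\to\pi$ proves the lower bound.

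  For the upper bound fix a nonzero $\psi$ as in
  Lemma~\ref{lem:weights}, and let $\nu_n$ be proportional to
  $\lambda_n/n$ for $2\leq n<N$. By \eqref{eq:weights}
  and~\eqref{eq:riemann}, every mechanism satisfies
  \begin{align*}
    \min_nu_n-r\leq u(\nu)-r
    =\frac{\sum_n\lambda_n(u_n-r)}{\sum_n\lambda_n}
    \leq\frac1{L^2}\left(4A\frac{\int(\psi')^2}{\int\psi^2}+o(1)\right).
  \end{align*}
  The ratio of the integrals equals $\pi^2$ for $\sin(\pi s)$, which is
  a limit in $H^1(0,1)$ of admissible functions $\psi_j$. Letting $j$
  tend to infinity sufficiently slowly with $N$ gives the distributions
  $\nu^N$ and completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
  Let $a<A$, and choose $0<\eps<1/3$ with $(1-3\eps)A>a$. Apply
  Lemma~\ref{lem:schedule} on $[0,\infty)$ with
  $\eta(s)=q_*/(\kappa(1+s))$. Here $q_*|\eta'|=2A/(1+s)^2$ and
  $\frac\kappa2\eta^2=A/(1+s)^2$. So for a fixed large $L$ and every
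  $n\geq2$,
  \begin{align*}
    u_n-r\geq\frac{(1-3\eps)A}{(L+\log n)^2}.
  \end{align*}
  This is positive, and exceeds $a/\log^2n$ for large $n$.

  Conversely, suppose that a mechanism satisfies~\eqref{eq:all} with
  $a>0$, and apply Lemma~\ref{lem:weights} to its restriction to
  $\{2,\ldots,N\}$. The finitely many sizes at which~\eqref{eq:all} fails
  contribute $O(L^{-3/2})$ to the left hand side of~\eqref{eq:weights}.
  At the other sizes $u_n-r\geq a/(Ls_n)^2$. Multiplying by $L$ and
  using~\eqref{eq:riemann}, we find as $N\to\infty$ that
  \begin{align*}
    a\int_0^1\frac{\psi(s)^2}{s^2}\,ds\leq4A\int_0^1\psi'(s)^2\,ds.
  \end{align*}
  Take $\psi(s)=\sqrt s\,\varphi(\log s)$, where $\varphi\neq0$ is smooth
  with compact support in $(-\infty,0)$. The inequality becomes
  $a\int\varphi^2\leq A\int\varphi^2+4A\int(\varphi')^2$. Dilating
  $\varphi$ makes $\int(\varphi')^2/\int\varphi^2$ arbitrarily small, and
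  so $a\leq A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:factor}]
  Denote the integral in~\eqref{eq:factor} by $H(\gamma)$. It is
  continuous and strictly decreasing on $(r,\mu]$, and $H(\mu)=0$. If $q$
  maximizes $q\xi(q)$, then $0<q<1$ and $r<W(q)<\mu$. The concave
  function $\rho$ equals $r$ at $W(q)$ and is Lipschitz near that point,
  so $H(\gamma)\to\infty$ as $\gamma\to r$. This shows that $\gamma$
  exists, is unique, and depends on $K$ as claimed.

  {\em Upper bound.} Let $\gamma<\gamma'<\mu$, and suppose that for
  arbitrarily large $m$ some mechanism has $u_n\geq\gamma'$ for all
  $m\leq n\leq Km$. Put $z_n=c_n+\gamma'$, so that
  $\gamma'\leq z_n\leq u_n+c_n\leq\mu$. Since $w-\rho(w)$ is
  nondecreasing, $u_n-\rho(u_n+c_n)\geq\gamma'-\rho(z_n)$. Hence
  by~\eqref{eq:hide2}
  \begin{align*}
    z_{n+1}-z_n\geq\frac{\gamma'-\rho(z_n)-D/n}{n+1}.
  \end{align*}
  The function $\gamma'-\rho$ is uniformly continuous and at least
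  $\gamma'-r>0$. It follows that, uniformly in $n$ as $m\to\infty$,
  \begin{align*}
    \int_{z_n}^{z_{n+1}}\frac{dw}{\gamma'-\rho(w)}\geq\frac{1-o(1)}{n+1}.
  \end{align*}
  Summing over $m\leq n<\lfloor Km\rfloor$ and letting $m\to\infty$ gives
  $H(\gamma')\geq\log K=H(\gamma)$, a contradiction.

  {\em Lower bound.} We first construct a menu for continuum groups, by
  the usual envelope argument~\cite{MR}. Define an increasing $C^1$
  function $w:[1,K]\to[\gamma,\mu]$ by
  $\int_\gamma^{w(s)}dz/(\gamma-\rho(z))=\log s$, so that
  $sw'(s)=\gamma-\rho(w(s))$.

  The set $\{q:\rho(W(q))=q\xi(q)\}$ is closed and contains $0$ and $1$,
  and $\rho$ is affine on the image under $W$ of each of its gaps. Let
  $Q_s$ equal $W^{-1}(w(s))$ if this point is in the set. Otherwise let
  $Q_s$ be the random endpoint of the gap containing it for which
  $\E{W(Q_s)}=w(s)$. In both cases
  \begin{align*}
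    \E{W(Q_s)}=w(s),\qquad\E{Q_s\xi(Q_s)}=\rho(w(s)),
  \end{align*}
  and $Q_s$ is stochastically nondecreasing in $s$.

  For $q>1$ put $\xi(q)=0$ and $W(q)=\mu$. The function
  $C(q)=W(q)-q\xi(q)$ is continuous and nondecreasing on $[0,\infty)$.
  For $\sigma,s\in[1,K]$ let
  \begin{align*}
    \Phi(\sigma,s)=\sigma\,\E{W(sQ_s/\sigma)}-\gamma s.
  \end{align*}
  This is the utility of a continuum group of mass $\sigma$ that buys a
  quantity $sQ_s$ for $\gamma s$. Its derivative in $\sigma$ is
  $\E{C(sQ_s/\sigma)}$. Also $\Phi(\sigma,\sigma)=\sigma(w(\sigma)-\gamma)$
  is nonnegative, and has derivative
  $w(\sigma)-\rho(w(\sigma))=\E{C(Q_\sigma)}$. Therefore
  \begin{align}
    \label{eq:fluid}
    \Phi(\sigma,\sigma)-\Phi(\sigma,s)
    =\int_s^\sigma\left(\E{C(Q_z)}-\E{C(sQ_s/z)}\right)dz\geq0,
  \end{align}
  because the integrand is nonnegative for $z\geq s$ and nonpositive for
  $z\leq s$.

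  To pass to finite groups we lower all prices by the same factor, a
  device attributed to Nisan (see~\cite{BBHM}). Fix $\eps\in(0,1)$. For
  each $s\in[1,K]$ such that $ms$ is an integer, offer
  $\lceil msQ_s\rceil$ copies at the price $(1-\eps)\gamma ms$. Regard
  buying nothing as the option $s=0$, with $\Phi(\sigma,0)=0$.

  Consider a group of size $n=\sigma m$ with empirical distribution
  function $F_n$. Its value for $k$ copies is $n$ times the integral of
  its empirical counterpart of $\xi$ over $[0,k/n]$. This differs from
  $nW(k/n)$ by at most $n\int_0^M|F_n-F|$, for every $k$. By the
  Glivenko--Cantelli theorem, with probability $1-o(1)$ the group's
  utility from option $s$ is therefore
  $m\left(\Phi(\sigma,s)+\eps\gamma s+o(1)\right)$ for all $s$, with errors
  uniform in $s$ and $\sigma$. The chosen option $s$ is at least as good
  as option $\sigma$, while $\Phi(\sigma,s)\leq\Phi(\sigma,\sigma)$. Hence
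  $s\geq\sigma-o(1)$, and $u_n\geq(1-\eps)\gamma-o(1)$ uniformly in $n$.
  Since $\eps$ was arbitrary, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zipf}]
  By~\eqref{eq:hide1}, for $n<N$,
  \begin{align*}
    \frac{u_n-r}{n+1}\leq c_{n+1}-c_n+\frac r{n(n+1)}.
  \end{align*}
  These terms add up to at most $c_N+r$. The term $n=N$ is at most
  $u_N$, and $u_N+c_N\leq\mu$. For the second claim divide by
  $\sum_{n=1}^N1/(n+1)\geq\log(1+N/2)$, and use $r\leq\mu$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:market}]
  Let $\nu$ have full support on $\{1,\ldots,N\}$, and be so close to
  $\nu^N$ that $|u(\nu)-u(\nu^N)|\leq1/N$ for every sequence of numbers
  $u_n\in[0,\mu]$. The groups form a Poisson process, and so each group
  sees the others as an independent copy of that process. Let $x^n$ and
  $P^n$ be the expected allocation and payment of a list of length $n$
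  against this copy. The auction's profit per customer is then $u(\nu)$.
  The functions $x^n$ and $P^n$ satisfy~\eqref{eq:ir}, and
  satisfy~\eqref{eq:ic} when $S$ is the whole group.

  A group of size $n+1\leq N$ cannot hide a member, but it can disguise
  one. Let $\eps=\min(M,1/(2N))$. The group submits any list $\bar v'$
  for $n$ of its members. It lists the remaining member separately, with
  a valuation drawn from $F$ conditioned on $[0,\eps]$, at a cost of at
  most $\eps$.

  The list $\bar v'$ now faces the Poisson process with one extra point.
  The number $Z$ of genuine single customers with valuation at most
  $\eps$ is Poisson with mean $\zeta=\Lambda\nu_1F(\eps)$. The total
  variation distance between the two environments is that between $Z$
  and $Z+1$, which is
  $\frac12\E{|Z/\zeta-1|}\leq\frac12\zeta^{-1/2}$. The utility of the $n$
  members lies in $[-NM,NM]$, so its expectation changes by at most
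  $NM\zeta^{-1/2}$. For $\Lambda$ large enough this is at most $1/(2N)$.

  Thus, when one member is left out, \eqref{eq:ic} holds up to an
  additive error of $1/N\leq1/n$. The proof of Lemma~\ref{lem:hide} uses
  this constraint only in~\eqref{eq:deviate}, and so~\eqref{eq:hide2}
  holds with $D=1/\delta+1$. The proof of the bound on $u(\nu^N)$ in
  Theorem~\ref{thm:main} uses only~\eqref{eq:hide2}, with any fixed $D$,
  together with $u_n,c_n\geq0$ and $u_n+c_n\leq\mu$. That bound therefore
  applies here too, and the proposition follows.
\end{proof}

\section{Conclusion}
A seller who does not know the sizes of the groups can still profit
from trust among customers. Under our conditions, however, the gain that
can be guaranteed vanishes as the range of possible sizes widens, and
quantity discounts capture all of it to leading order. We close with
two questions that we leave open.

\subsection{A given distribution of sizes}
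Our results concern worst case sizes and worst case size distributions.
They do not identify the optimal auction for a particular $\nu$, such as
the mixture of groups of two, three and six proposed in~\cite{MT}. For
which $F$ and $\nu$ is a discount schedule exactly optimal when sizes
are private?

\subsection{Partial knowledge of the groups}
A seller may know some of the ties between customers, for example
shared addresses, and so be able to notice when certain members are
missing. A group could then conceal only whole households, rather than
its least interested individuals. It would be interesting to know how
much of the social network the seller must observe in order to
guarantee a gain per customer that does not vanish as $N$ grows.

\end{document}
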